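# Optimal Transport with Free End Times without the Maximum Principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short proofs of the two main results of Ghoussoub, Kim and Palmer on optimal transport with controlled dynamics and free end times. The first equates the Lagrangian and Eulerian problems with their duals. The second shows that the optimal plan follows the Hamiltonian flow up to a free boundary. We use no viscosity theory, maximum principle or relaxed controls. The main step compares the value function with two moving paraboloids and applies Gronwall's inequality. Both theorems are false as originally stated, so we give counterexamples and prove corrected statements.

**Contents**

1. Introduction
2. The transport cost and Kantorovich duality
3. The Eulerian problem
4. Optimality conditions from moving paraboloids
5. When the end time is given by a barrier
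6. Examples
7. Connection with classical transport costs

## 1. Introduction

Bernard and Buffoni [5] studied mass transport for costs given by the least action of a Lagrangian over a fixed time interval. Agrachev and Lee [1] replaced the Lagrangian by a control problem. Ghoussoub, Kim and Palmer [13] then let each particle choose when to stop.

In their setting, a *trajectory* is an absolutely continuous curve $\gamma$ in $\mathbb R^n$, defined on a compact interval of $\mathbb R^+=[0,\infty)$, together with a measurable control $A(\cdot)\in\mathbb A$ such that $\dot\gamma=f(\gamma,A)$. Its cost between two times is
$$I_t^{t'}(\gamma)=\int_t^{t'}K(s,\gamma(s),A(s))\,ds,$$
and $I(\gamma)$ denotes its total cost. The transport problem is
$$V=\inf_{\pi\in\Pi(\mu,\nu)}\int c\,d\pi,\qquad c(x,y)=\inf\{I(\gamma):\ \gamma(0)=x,\ \gamma(\tau)=y,\ \tau\ge0\},$$
where $\Pi(\mu,\nu)$ is the set of plans with marginals $\mu$ and $\nu$. The Hamiltonian, the value function and the dual value are
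$$H(t,q,p)=\sup_{A\in\mathbb A}\{p\cdot f(q,A)-K(t,q,A)\},$$
$$J_\psi(t,q)=\sup\{\psi(\gamma(\tau))-I_t^\tau(\gamma):\ \gamma(t)=q,\ \tau\ge t\},$$
$$D=\sup_{\psi\in C(\mathbb R^n)}\Big\{\int\psi\,d\nu-\int J_\psi(0,\cdot)\,d\mu\Big\}.$$

The first main result of [13], Theorem 3.4 there, is an analogue of the Benamou–Brenier formula [4]. It says that $D=E=W=V$, where $W$ is the value of an Eulerian problem and $E$ that of its dual. The second, Theorem 5.5 there, concerns running costs that are strictly monotone in time. It says that the optimal plan is unique and follows the Hamiltonian flow until $H$ vanishes.

The proofs in [13] rely on the comparison principle and Perron's method for a quasi-variational inequality, on Pontryagin's maximum principle, and on the regularity estimates of [6]. We replace these tools by two arguments.

- For the duality, we let a particle set its clock back at a fixed price. The resulting value function is a locally Lipschitz subsolution, which can be mollified (Theorem 3.4).
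- For the optimal map, we move a paraboloid along a solution of Hamilton's equations. It stays above the value function, and a slightly steeper one forces every almost optimal trajectory to follow that solution (Proposition 4.2). The transversality and end point conditions then follow by differentiating at a point of contact (Theorem 5.1).

Apart from Kantorovich duality for a continuous cost on compact sets, the two proofs use only basic real analysis.

**Corrections to the statements.** Theorem 3.4 of [13] assumes only continuity, compact supports, and that the velocities span $\mathbb R^n$. Examples 6.1–6.3 show that it fails without positive spanning, without some condition at large times, and without some condition on large controls. We prove it for compact or coercive controls, when $K$ is either non-increasing in time or coercive in time in the sense of [13]. In the latter case, and only for non-compact control sets, we also need a continuity condition **H7**. We have not shown that **H7** is necessary.

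For decreasing $K$, we prove Theorem 5.5 of [13] under its own hypotheses. In its first assertion we understand strict monotonicity as the proof in [13] does (Remark 5.2). For increasing $K$ the theorem is false: $J_\psi$ need not be Lipschitz, and optimal trajectories need not solve Hamilton's equations up to time $0$ (Example 6.4). In that case we add a Lipschitz bound in time, **H8**, which we do not claim is the weakest possible. In both cases we drop the hypothesis **H6** of [13].

**Earlier work.** Dweik, Ghoussoub and Palmer [9] extend the approach of [13] to boundary tariffs, under compactness and convexity assumptions. The iteration in our Lemma 2.1 is the classical one for Petrov's condition, and appears as their Lemma 2.1.

Duality with smooth subsolutions goes back to work such as Vinter's [15]. For fixed end times, the Eulerian problem is treated by superposition principles in [10, 16]. Lemma 3.3 is the smoothing argument of Fathi and Maderna [11]. Deducing Lipschitz bounds from a one-sided bound on the time derivative is also a known device; see [3].

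The closest precedents for Proposition 4.2 are the propagation of proximal gradients along optimal trajectories in [7], and their correspondence with characteristics in [2]. The penalization in Proposition 4.3 is standard in proximal analysis [8].

## 2. The transport cost and Kantorovich duality

We keep the labels of [13]. In **H1**, the linear span of [13] is replaced by the positive span.

- **H0.** $\mathbb A$ is a complete separable metric space, and $K\ge0$ is continuous.
- **H1.** $f$ is continuous, and Lipschitz in $q$ uniformly for $A$ in compact sets. For every $q$ and every unit vector $e$, some $A$ satisfies $e\cdot f(q,A)>0$.
- **H2.** The probability measures $\mu$ and $\nu$ have compact support.
- **H3.** $\mathbb A\subset\mathbb R^m$ is closed, $|f(q,A)|\le\Gamma(1+|A|)$, and $K/|A|\to\infty$ as $|A|\to\infty$, uniformly in $(t,q)$.
- **H4.** $\int_0^\infty\kappa=\infty$, where $\kappa(t)=\inf_{q,A}K(t,q,A)$.

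The next condition is new. It holds automatically when $\mathbb A$ is compact.

- **H7.** For every compact $Q\subset\mathbb R^+\times\mathbb R^n$ and every $\varepsilon>0$, all small $h\ge0$ satisfy $K(t+h,q,A)\le(1+\varepsilon)K(t,q,A)+\varepsilon$ on $Q\times\mathbb A$.

In this section and the next we assume:

> $(*)$ **H0**–**H2** hold; $\mathbb A$ is compact or **H3** holds; and either $K$ is non-increasing in $t$, or **H4** and **H7** hold.

We record three consequences.

**(a) Continuity of $H$.** Locally in $(t,q,p)$, the supremum defining $H$ can be restricted to a compact set of controls. So it is attained, and $H$ is continuous.

**(b) Confinement.** Under **H4**, trajectories that start in a compact subset of $\mathbb R^+\times\mathbb R^n$ and cost at most $M$ have bounded end times and bounded lengths. Indeed, **H4** bounds the time. The length is then bounded by Gronwall's inequality if $\mathbb A$ is compact, and by $|f|\le C(1+K)$ under **H3**.

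**(c) Delay.** Since $f$ does not depend on time, any trajectory can be delayed. Fix a compact set of starting points in $\mathbb R^+\times\mathbb R^n$, a bound $M$ on the cost, and $\varepsilon>0$. There is $h_0>0$ such that, along all these trajectories,
$$K(t+h,\gamma(t),A(t))\le(1+\varepsilon)K(t,\gamma(t),A(t))+\varepsilon e^{-t}\qquad(0\le h\le h_0).\tag{2.1}$$
This follows from (b) and **H7**. If $K$ is non-increasing, it holds for all trajectories and all $h$.

**Lemma 2.1.** *Let $Z\subset\mathbb R^n$ be compact. There are $\delta\in(0,1]$ and $h_1>0$ with the following property. If $z\in Z$, $0<h\le h_1$ and $|z'-z|\le\delta h$, then $z$ can be steered to $z'$ in time exactly $h$, by a trajectory that depends in a Borel way on $(z,z')$. Its length and cost are at most $Ch$. The constant $C$ is uniform for bounded starting times, and for all starting times if $K$ is non-increasing.*

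*Proof.* Let $Z'$ be the closed $1$-neighbourhood of $Z$. By **H1** and compactness, there are a finite set $\mathbb A_0$ and $\delta\in(0,1]$ such that $\max_{\mathbb A_0}e\cdot f(q,A)\ge3\delta$ for $q\in Z'$ and $|e|=1$. Let $L\ge2$ bound $|f|$ on $Z'\times\mathbb A_0$, and put $\theta=\delta^2/L^2\le1/4$. Choose $h_1\le1/L$ so that these vector fields vary by at most $\delta$ over distances $Lh_1$.

Suppose that a time $r$ remains and the distance to $z'$ is $d\le\delta r$. Let $e$ point towards $z'$, or be a fixed unit vector if $d=0$. For a time $\theta r$, use the first control in $\mathbb A_0$ with $e\cdot f\ge3\delta$ at the current point. The new distance $d'$ satisfies
$$d'^2\le d^2-4\delta\theta rd+L^2\theta^2r^2\le\delta^2(1-\theta)^2r^2.$$
By convexity, the last inequality needs checking only at $d=0$ and $d=\delta r$. So the step can be repeated with $(1-\theta)r$ in place of $r$, and the trajectory reaches $z'$ at time $h$. It stays in $Z'$ and uses only controls in $\mathbb A_0$, which gives the bounds. ∎

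**Lemma 2.2.** *The cost $c$ is finite and continuous. It is locally Lipschitz in $y$, locally uniformly in $x$.*

*Proof.* Let $Z$ be a closed ball. Repeated steering along segments shows that $c$ is bounded on $Z\times Z$.

Let $x,y,x',y'\in Z$ with $|x-x'|,|y-y'|\le\delta h$, and let $\gamma$ be $\varepsilon$-optimal from $x$ to $y$. Steer $x'$ to $x$ in time $h$, follow $\gamma$ with delay $h$, and steer $y$ to $y'$. By (2.1), for small $h$ this trajectory costs at most
$$(1+\varepsilon)(c(x,y)+\varepsilon)+\varepsilon+2Ch.\tag{2.2}$$
Exchanging the two pairs gives uniform continuity on $Z\times Z$. If $x'=x$, no delay is needed, and we get $c(x,y')\le c(x,y)+Ch$. ∎

We use Kantorovich duality in the following form [14, Chapter 1]. For a continuous cost and compactly supported marginals, an optimal plan exists. Moreover, there are $\phi_0\in C(\operatorname{spt}\mu)$ and $\psi_0\in C(\operatorname{spt}\nu)$ with
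$$\psi_0(y)-\phi_0(x)\le c(x,y),\qquad\int\psi_0\,d\nu-\int\phi_0\,d\mu=V.$$
Adding a constant to both, we may assume $\phi_0\ge0$. Fix $B>\max|\psi_0|$ and set
$$\psi^*(y)=\min\Big\{B,\ \min_{x\in\operatorname{spt}\mu}\,[\phi_0(x)+c(x,y)]\Big\},\qquad y\in\mathbb R^n.\tag{2.3}$$

**Proposition 2.3.** *We have $D=V$, and $D$ is attained at $\psi^*$. This function is bounded and locally Lipschitz. Under **H4** it is Lipschitz.*

*Proof.* Since $J_\psi(0,x)=\sup_y[\psi(y)-c(x,y)]$, we have $D\le V$. Conversely, $\psi^*\ge\psi_0$ on $\operatorname{spt}\nu$ and $J_{\psi^*}(0,\cdot)\le\phi_0$ on $\operatorname{spt}\mu$. Lemma 2.2 gives the local Lipschitz bound. Under **H4**, (b) shows that $\psi^*=B$ outside a compact set. ∎

## 3. The Eulerian problem

Consider a measurable family $\rho(t)$ of finite non-negative measures on $\mathbb R^n\times\mathbb A$, and a finite non-negative measure $\tilde\rho$ on $\mathbb R^+\times\mathbb R^n$. The pair is *admissible* if the spatial marginal of $\tilde\rho$ is $\nu$ and
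$$\int w\,d\tilde\rho=\int w(0,\cdot)\,d\mu+\int_0^\infty\!\!\int(\partial_tw+f\cdot\nabla w)\,d\rho(t)\,dt\qquad\text{for all }w\in C^1(\mathbb R\times\mathbb R^n).\tag{3.1}$$
The value $W$ is the infimum of $\int_0^\infty\!\int K\,d\rho(t)\,dt$ over admissible pairs. The value $E$ is the supremum of $\int\psi\,d\nu-\int J(0,\cdot)\,d\mu$ over continuous $\psi$ and $C^1$ functions $J$ with
$$\psi\le J,\qquad\partial_tJ+H(t,q,\nabla J)\le0\qquad\text{on }\mathbb R^+\times\mathbb R^n.\tag{3.2}$$

Let $\pi\in\Pi(\mu,\nu)$. Let $(\gamma^{x,y},A^{x,y})$ be a Borel family of trajectories from $x$ at time $0$ to $y$ at time $\tau^{x,y}$, with bounded end times and lengths. Its *embedding* is the following pair:

- $\rho(t)$ is the image of $1_{\{t<\tau^{x,y}\}}\pi$ under $(\gamma^{x,y}(t),A^{x,y}(t))$;
- $\tilde\rho$ is the image of $\pi$ under $(\tau^{x,y},y)$.

Integrating $\frac d{dt}w(t,\gamma^{x,y}(t))$ gives (3.1). So the embedding is admissible, and its cost is $\int I(\gamma^{x,y})\,d\pi$.

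**Proposition 3.1.** $E\le W\le V$.

*Proof.* For the first inequality, take $w=J$ in (3.1).

For the second, split $\operatorname{spt}\mu\times\operatorname{spt}\nu$ into finitely many Borel cells of diameter at most $\delta h$. In each cell, fix one pair and an $\varepsilon$-optimal trajectory for it. Join the other pairs of the cell as in the proof of Lemma 2.2. By (2.2) and the continuity of $c$, this Borel family has $I(\gamma^{x,y})\le c(x,y)+o(1)$ uniformly, as $h\to0$ and then $\varepsilon\to0$. Now embed an optimal plan. ∎

Call a function $v:\mathbb R^+\times\mathbb R^n\to\mathbb R$ *dominated* if, along every trajectory,
$$v(t',\gamma(t'))-v(t,\gamma(t))\le I_t^{t'}(\gamma)\qquad(t\le t').$$

**Lemma 3.2.** *Suppose that $v$ is dominated and that $v+\lambda t$ is non-decreasing in $t$, for some $\lambda\ge0$. Then $v$ is locally Lipschitz, and*
$$-\lambda\le\partial_tv\le-H(t,q,\nabla v)\quad\text{almost everywhere.}$$

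*Proof.* Let $(t,q)$ and $(t',q')$ lie in a compact set, at a small distance $r$. Put $h=r/\delta\ge r$. By monotonicity and Lemma 2.1,
$$v(t',q')\le v(t+h,q')+2\lambda h\le v(t,q)+(C+2\lambda)h.$$
So $v$ is locally Lipschitz. At a point of differentiability, domination along constant controls gives $\partial_tv+f\cdot\nabla v\le K$ for every $A$. ∎

**Lemma 3.3.** *Let $v$ be locally Lipschitz with $\partial_tv+H(t,q,\nabla v)\le0$ almost everywhere, and let $0<\varepsilon<1$. There is a smooth $J$ with $|J-v|\le2\varepsilon$ and $\partial_tJ+H(t,q,\nabla J)\le0$ on $\mathbb R^+\times\mathbb R^n$.*

*Proof.* Write $z=(t,q)$ and $F(z,dw)=\partial_tw+H(t,q,\nabla w)$. This expression is continuous, and convex in $dw$. Extend $v$ by $v(0,q)$ for $t<0$. Mollify it with a kernel of radius $r\le1$ that samples only later times, and call the result $v_r$. On compact subsets of $\{t\ge0\}$, we have $v_r\to v$ uniformly and $dv_r$ stays bounded. By Jensen's inequality, $F(z,dv_r)\le o(1)$ there.

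Let $(\theta_i)_{i\ge1}$ be a smooth, locally finite partition of unity with compact supports. Put
$$J=\sum\theta_iv_{r_i}+\varepsilon e^{-t},\qquad R=\sum(v_{r_i}-v)\,d\theta_i.$$
Since $\sum d\theta_i=0$, convexity gives, when $|R|\le1$,
$$F(z,dJ)\le\sum\theta_iF(z,dv_{r_i})+C(z)|R|-\varepsilon e^{-t}.$$
Here $C$ is locally bounded and independent of the radii. It suffices to choose $r_i$ so that, on $\operatorname{spt}\theta_i\cap\{t\ge0\}$,
$$|v_{r_i}-v|\le\varepsilon,\qquad F(z,dv_{r_i})\le\tfrac12\varepsilon e^{-t},\qquad(1+C)|v_{r_i}-v||d\theta_i|\le2^{-i-1}\varepsilon e^{-t}.\qquad∎$$

**Theorem 3.4.** *Under $(*)$, we have $D=E=W=V$.*

*Proof.* It remains to show that $V\le E$. Fix $0<\varepsilon<1$. For large $\lambda$, define
$$u(t,q)=\min\Big\{B,\ \inf\big[\phi_0(\gamma(0))+I(\gamma)+\lambda(\tau-t)\big]\Big\}.$$
The infimum runs over trajectories that leave $\operatorname{spt}\mu$ at time $0$ and reach $q$ at a time $\tau\ge t$. Directly from the definition, $0\le\psi^*\le u\le B$, we have $u(0,\cdot)\le\phi_0$ on $\operatorname{spt}\mu$, and $u+\lambda t$ is non-decreasing in $t$.

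We claim that, for large $\lambda$, every trajectory $\sigma$ on an interval $[t,t']$ satisfies
$$u(t',\sigma(t'))\le u(t,\sigma(t))+(1+\varepsilon)I(\sigma)+\varepsilon\int_t^{t'}e^{-s}ds.\tag{3.3}$$
We may assume that the right side is less than $B$. Take any competitor $\gamma$ for $u(t,\sigma(t))$ with value less than $B$. Then $h=\tau-t\le B/\lambda$, and both $\gamma$ and $\sigma$ cost less than $B$. Under **H4**, (b) places $(t,\sigma(t))$ in a compact set independent of $\lambda$. So in either case of $(*)$, inequality (2.1) applies to $\sigma$ once $B/\lambda\le h_0$.

The trajectory $\gamma$, followed by $\sigma$ with delay $h$, competes for $u(t',\sigma(t'))$ with the same penalty $\lambda h$. This proves (3.3).

By (3.3), the function $v=(u+\varepsilon e^{-t})/(1+\varepsilon)$ is dominated. Also, $v+(\lambda+1)t$ is non-decreasing in $t$. Lemmas 3.2 and 3.3 therefore give a smooth subsolution $J$ with $|J-u|\le(B+3)\varepsilon$. The functions $J$ and $\psi^*-(B+3)\varepsilon$ satisfy (3.2), so $E\ge V-2(B+3)\varepsilon$. ∎

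## 4. Optimality conditions from moving paraboloids

In this section and the next we assume **H0**–**H4** and

- **H5.** $H$ is $C^2$, and $C_0^{-1}|p|^\beta-C_0\le H\le C_0(1+|p|^\beta)$ for some $\beta>1$ and $C_0>0$.

This is our reading of the condition $H\sim|p|^\beta$ of [13]. It implies the positive spanning in **H1**, so that change is no restriction here. We also assume one of the following:

- **[TD]** $K$ is strictly decreasing in $t$.
- **[TC]** $K$ is strictly increasing in $t$.

In case **[TC]** only, we add

- **H8.** $K(t+h,q,A)\le K(t,q,A)+Ch\,(1+K(t,q,A))$ for all $(t,q,A)$ and $0\le h\le1$.

In both cases $(*)$ holds.

A *characteristic* is a solution of $\dot X=H_p(t,X,P)$, $\dot P=-H_q(t,X,P)$. By the Cauchy–Lipschitz theorem, it is determined on its maximal interval by its value at one time.

Let $A^*(t,q,p)$ be the lexicographically least maximizer in the definition of $H$. By (a), this map is Borel and locally bounded. Hypothesis **H6** of [13] asks that the maximizer be unique and continuous, which we will not need. The function $p'\mapsto H(t,q,p')-p'\cdot f(q,A^*)$ is minimal at $p$, so $f(q,A^*)=H_p$. Hence $X$ is a trajectory, with control $A^*(t,X,P)$ and running cost $P\cdot\dot X-H$.

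**Lemma 4.1.** *If $g$ is bounded, then $J_g$ is dominated and Lipschitz. Its Lipschitz constant $\Lambda$ is bounded in terms of $\operatorname{osc}g=\sup g-\inf g$.*

*Proof.* Domination follows by concatenating trajectories. Since stopping at once is allowed, only competitors of cost at most $\operatorname{osc}g$ matter in the definition of $J_g$.

In case **[TD]**, delaying a competitor does not increase its cost. In case **[TC]**, $\kappa$ is non-decreasing, so **H4** bounds the duration of the competitor independently of its starting time. By **H8**, a delay $h\le1$ then costs at most $\lambda h$, with $\lambda$ bounded in terms of $\operatorname{osc}g$.

In both cases $J_g+\lambda t$ is non-decreasing. Lemma 3.2 and **H5** give
$$-\lambda\le\partial_tJ_g\le C_0-C_0^{-1}|\nabla J_g|^\beta\quad\text{almost everywhere},$$
which bounds both derivatives. ∎

**Proposition 4.2.** *Let $g$ be bounded and continuous, and put $J=J_g$. Suppose that*
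$$J(0,z)\le J(0,x)+p\cdot(z-x)+N|z-x|^2\qquad\text{for all }z.\tag{4.1}$$
*Then the characteristic starting from $(x,p)$ at time $0$ exists on an interval $[0,\tau]$ on which $|P|\le\Lambda$, and its end point $y=X(\tau)$ satisfies*
$$I(X)=c(x,y)=g(y)-J(0,x).$$
*If $y\ne x$, then $H(\tau,y,P(\tau))=0$, and $P(\tau)=\nabla g(y)$ whenever this gradient exists.*

*Proof.* Let $[0,T^*)$ be the maximal forward interval of the characteristic, and fix $0<T<T^*$. Put $\xi=q-X(t)$ and $S(t)=J(0,x)+I_0^t(X)$. For a positive $C^1$ function $m(t)$, consider the moving paraboloid
$$w_m(t,q)=S(t)+P(t)\cdot\xi+m(t)|\xi|^2$$
on the tube $\{0\le t\le T,\ |\xi|\le1\}$. Hamilton's equations give
$$\partial_tw_m+H(t,q,\nabla w_m)=\dot m|\xi|^2+\big[H(t,X+\xi,P+2m\xi)-H-H_q\cdot\xi-2mH_p\cdot\xi\big],\tag{4.2}$$
where $H$, $H_q$ and $H_p$ are evaluated at $(t,X,P)$. For fixed $m$, the right side is $O(|\xi|^2)$ by Taylor's formula. By convexity in $p$,
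$$H(t,X+\xi,P+2m\xi)\ge H(t,X+\xi,P)+2m\,\xi\cdot H_p(t,X+\xi,P).$$
So the bracket in (4.2) is at least $-C(1+m)|\xi|^2$, with $C$ independent of $m$.

*Step 1: $J\le w_m$ for a suitable $m$.* Take $m=N'e^{2Ct}$ with $N'\ge\max(N,1)$, so that (4.2) is non-negative. Take $N'$ so large that $w_m>\sup J$ where $|\xi|=1$.

Suppose that $J>w_m$ somewhere in the tube. For small $\varepsilon>0$, the function $J-w_m-\varepsilon t$ then has a positive maximum at some point $(t,q)$. There $|\xi|<1$, and $t>0$ by (4.1). Let $\gamma$ arrive at $(t,q)$ with a constant control $A$. Maximality and domination give, for small $h>0$,
$$w_m(t,q)-w_m(t-h,\gamma(t-h))+\varepsilon h\le J(t,q)-J(t-h,\gamma(t-h))\le I_{t-h}^t(\gamma).$$
Divide by $h$, let $h\to0$, and take the supremum over $A$. This shows that (4.2) is at most $-\varepsilon$ at $(t,q)$, a contradiction.

*Step 2: almost optimal trajectories follow $X$.* Take trajectories $\gamma_j$ on $[0,\tau_j]$, starting from $x$, with
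$$g(\gamma_j(\tau_j))-I(\gamma_j)\ge J(0,x)-\varepsilon_j,\qquad\varepsilon_j\to0.\tag{4.3}$$
By (b), we may assume that $\tau_j\to\tau$. The part of $\gamma_j$ after time $t$ competes for $J(t,\gamma_j(t))$, so
$$J(0,x)+I_0^t(\gamma_j)\le J(t,\gamma_j(t))+\varepsilon_j.$$

Put $\xi_j=\gamma_j-X$. We differentiate the steeper paraboloid $w_{m+1}$ along $\gamma_j$, using (4.2) and the inequality $f\cdot\nabla w\le K+H(t,q,\nabla w)$. As long as $t\le\tau_j$ and $\gamma_j$ stays in the tube,
$$w_{m+1}(t,\gamma_j(t))\le J(0,x)+I_0^t(\gamma_j)+C'\!\int_0^t|\xi_j|^2\le J(t,\gamma_j(t))+\varepsilon_j+C'\!\int_0^t|\xi_j|^2.\tag{4.4}$$
By Step 1, $w_{m+1}\ge J+|\xi|^2$. Hence
$$|\xi_j(t)|^2\le\varepsilon_j+C'\int_0^t|\xi_j|^2.$$
Gronwall's inequality gives $|\xi_j|^2\le\varepsilon_je^{C'T}$. For large $j$, the trajectory therefore stays in the tube, and this bound holds on all of $[0,\min(T,\tau_j)]$.

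*Step 3: conclusion.* Let $j\to\infty$ in (4.4). Together with Step 1, this gives $J(t,X(t))=S(t)$ for $t\le\min(T,\tau)$. So $w_m(t,\cdot)$ touches $J(t,\cdot)$ from above at $X(t)$, and $|P(t)|\le\Lambda$. Moreover $I_0^t(X)\le\operatorname{osc}g$, so $X$ is confined by (b). These bounds do not depend on $T$. Hence $\tau<T^*$, and we may take $T>\tau$.

Now $\gamma_j(\tau_j)\to y=X(\tau)$. By (4.3) and domination,
$$g(\gamma_j(\tau_j))\ge J(\tau_j,\gamma_j(\tau_j))-\varepsilon_j.$$
Since $g\le J$, we obtain $g(y)=J(\tau,y)=S(\tau)$. Thus $I_0^\tau(X)=g(y)-J(0,x)\le c(x,y)$, and equality must hold.

Finally, $w_m(t,q)-g(q)$ is non-negative in the tube and vanishes at $(\tau,y)$. If $y\ne x$, then $\tau>0$ and this is an interior minimum. The time derivative there is $-H(\tau,y,P(\tau))$. The space derivative, if it exists, is $P(\tau)-\nabla g(y)$. Both must vanish. ∎

A penalization now replaces (4.1) by differentiability at either end point.

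**Proposition 4.3.** *Let $\psi$ be bounded and Lipschitz, and put $\phi=J_\psi(0,\cdot)$. Suppose that $x\ne y$ and $\psi(y)-\phi(x)=c(x,y)$. If $\phi$ is differentiable at $x$, there is a characteristic on an interval $[0,\tau]$ with*
$$X(0)=x,\qquad X(\tau)=y,\qquad I(X)=c(x,y),\qquad H(\tau,y,P(\tau))=0,\tag{4.5}$$
*and with $P(0)=\nabla\phi(x)$. If $\psi$ is differentiable at $y$, there is one satisfying (4.5) with $P(\tau)=\nabla\psi(y)$.*

*Proof.* For integers $k\ge1$, set
$$(p,\eta,\alpha,\alpha')=\begin{cases}(\nabla\phi(x),\,0,\,k,\,k^2)&\text{in the first case},\\(0,\,\nabla\psi(y),\,k^2,\,k)&\text{in the second.}\end{cases}$$
Define
$$g_k(z)=\max\{\eta\cdot(z-y)-\alpha'|z-y|^2,\ -c(x,y)-1\}.$$
These functions are uniformly bounded, so Lemma 4.1 gives one $\Lambda$ for all $k$.

Let $x_k$ maximize $J_{g_k}(0,z)-p\cdot(z-x)-\alpha|z-x|^2$, and put $a=x_k-x$. Then (4.1) holds at $x_k$ with slope $p+2\alpha a$. Proposition 4.2 gives a characteristic $(X_k,P_k)$ on $[0,\tau_k]$, ending at a point $y_k=y+b$. By maximality,
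$$g_k(y_k)-c(x_k,y_k)-p\cdot a-\alpha|a|^2\ge J_{g_k}(0,x)\ge-c(x,y).$$
For large $k$ this forces $g_k(y_k)>-c(x,y)-1$, so $g_k$ coincides with its paraboloid near $y_k$. Using $c(x_k,y_k)\ge\psi(y_k)-\phi(x_k)$, we obtain
$$\alpha|a|^2+\alpha'|b|^2\le\big[\phi(x+a)-\phi(x)-p\cdot a\big]-\big[\psi(y+b)-\psi(y)-\eta\cdot b\big].\tag{4.6}$$
Since $\phi$ and $\psi$ are Lipschitz, $a,b\to0$. So $x_k\ne y_k$ for large $k$, and
$$P_k(0)=p+2\alpha a,\qquad P_k(\tau_k)=\eta-2\alpha'b,\qquad H(\tau_k,y_k,P_k(\tau_k))=0.$$

In the first case, (4.6) gives
$$k|a|^2\le o(|a|)+C|b|-k^2|b|^2\le o(|a|)+C^2/k^2.$$
Hence $k|a|\to0$ and $P_k(0)\to\nabla\phi(x)$. In the second case, the same estimate gives $k|b|\to0$ and $P_k(\tau_k)\to\nabla\psi(y)$.

The times $\tau_k$ and the curves $X_k$ are bounded by (b), and $|P_k|\le\Lambda$. So a subsequence converges uniformly to a characteristic. Since $c$ is continuous, the limit satisfies (4.5). ∎

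## 5. When the end time is given by a barrier

By Proposition 2.3, the dual problem has a bounded Lipschitz maximizer. Let $\psi$ be any such maximizer. Its *free boundary* is
$$s(q)=\begin{cases}\inf\{t:J_\psi(t,q)=\psi(q)\}&\text{in case [TC]},\\\sup\{t:J_\psi(t,q)=\psi(q)\}&\text{in case [TD]}.\end{cases}$$
We write $\chi_{H,J_\psi}(t,x)$ for the position at time $t$ of the characteristic through $(x,\nabla J_\psi(0,x))$ at time $0$. Likewise, $\chi_{H,\psi,s}(t,y)$ is the position at time $t$ of the characteristic through $(y,\nabla\psi(y))$ at time $s(y)$.

**Theorem 5.1.** *Assume **H0**–**H5**, and either **[TD]**, or **[TC]** with **H8**. Then the Hamiltonian flow is single-valued and $J_\psi$ is Lipschitz. Suppose further that $\mu$ and $\nu$ have disjoint supports.*

1. *Suppose that $\mu$ is absolutely continuous and that $\partial_tH\ne0$ for $t>0$. For $\mu$-almost every $x$, the Hamiltonian vanishes at exactly one time $\tau(x)$ along the characteristic from $(x,\nabla J_\psi(0,x))$. The optimal plan is unique and is induced by $x\mapsto\chi_{H,J_\psi}(\tau(x),x)$.*
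2. *Suppose that $\nu$ is absolutely continuous. The optimal plan is unique and is induced by $y\mapsto\chi_{H,\psi,s}(0,y)$.*

*In both cases, the embedding of the optimal plan along these characteristics minimizes the Eulerian problem. In case 2, $\tilde\rho(dt,dy)=\delta_{s(y)}(dt)\,\nu(dy)$.*

**Remark 5.2.** If $\partial_tK$ exists, then $\partial_tH=-\partial_tK$ at a maximizing control. So the condition $\partial_tH\neq0$ holds when strict monotonicity means $\partial_tK>0$ or $\partial_tK<0$. This is the meaning used in the proof of [13, Lemma 5.2]. Assertion 2 does not need it.

*Proof of Theorem 5.1.* The first two claims are the Cauchy–Lipschitz theorem and Lemma 4.1.

Let $\pi$ be any optimal plan, and put $\phi=J_\psi(0,\cdot)$. We have $\psi(y)-\phi(x)\le c(x,y)$ everywhere, and $D=V$. So equality holds $\pi$-almost everywhere. Also $x\ne y$ on the support of $\pi$.

(1) By Rademacher's theorem, $\phi$ is differentiable $\mu$-almost everywhere. By Proposition 4.3, for $\pi$-almost every $(x,y)$ the characteristic from $(x,\nabla\phi(x))$ reaches $y$ at a time when $H=0$. Along a characteristic, $\frac d{dt}H=\partial_tH$, which has a strict sign for $t>0$. So there is only one such time, and $y=\chi_{H,J_\psi}(\tau(x),x)$. By the implicit function theorem, this time depends continuously on the initial data, so the map is Borel. It does not depend on $\pi$, which proves uniqueness.

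(2) Now $\psi$ is differentiable $\nu$-almost everywhere. For $\pi$-almost every $(x,y)$, Proposition 4.3 gives a characteristic satisfying (4.5) with $P(\tau)=\nabla\psi(y)$. We show that $\tau=s(y)$.

By domination,
$$J_\psi(\tau,y)\le\phi(x)+c(x,y)=\psi(y),$$
so $J_\psi(\tau,y)=\psi(y)$. The supremum defining $H$ is attained, so $t\mapsto H(t,y,\nabla\psi(y))$ is strictly monotone. It is therefore positive for $t<\tau$ in case **[TC]**, and for $t>\tau$ in case **[TD]**. At such a time, some control satisfies $\nabla\psi(y)\cdot f(y,A)>K(t,y,A)$. Using this control for a short time shows that $J_\psi(t,y)>\psi(y)$. Hence $\tau=s(y)$ and $x=\chi_{H,\psi,s}(0,y)$.

The time $\tau$ is the only zero of $H(\cdot,y,\nabla\psi(y))$, so it is Borel in $y$. Again the map does not depend on $\pi$.

In both cases, the characteristics form a Borel family of trajectories of cost $c(x,y)$. They have bounded end times and lengths by (b). Their embedding costs $V$, which equals $W$ by Theorem 3.4. In case 2 they stop at $(s(y),y)$, which gives the formula for $\tilde\rho$. ∎

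## 6. Examples

The first three examples satisfy the hypotheses of [13, Theorem 3.4] and violate its conclusion. The fourth does the same for [13, Theorem 5.5].

**Example 6.1 (the linear span is not enough).** Take $n=3$, $\mathbb A=\{-1,0,1\}$, $K=1$, $\mu=\delta_0$ and $\nu=\delta_{e_3}$, with
$$f(q,\pm1)=(\pm1,|q_1|,1),\qquad f(q,0)=(0,1,0).$$
The coordinate $q_2$ never decreases. So a trajectory from $0$ to $e_3$ would have $q_1=0$ and $\dot q_1=\pm1$ almost everywhere, which is impossible. Thus $V=\infty$.

However, $\rho(t)=1_{\{t<1\}}\,\delta_{te_3}\otimes\frac12(\delta_{-1}+\delta_1)$ and $\tilde\rho=\delta_{(1,e_3)}$ form an admissible pair. So $W\le1$.

In the remaining examples, $n=1$, $f(q,A)=A$ and $\mu=\delta_0$.

**Example 6.2 (large times).** Take $\mathbb A=\{\pm1\}$, $\nu=\delta_1$ and
$$K=(1+t)\big(1-(1+t)|q-1|\big)_+.$$
Any $y<1$ can be reached at no cost, by going far to the left and then returning. Hence $J_\psi(0,0)\ge\psi(1)$ for continuous $\psi$, and $D=0$.

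A trajectory that reaches $1$ does so at a time $\tau\ge1$. At time $\tau-r$, for $r\le1/(1+\tau)$, it has $K\ge\tau(1-(1+\tau)r)$. So it costs at least $\tau/(2+2\tau)$, and $V\ge1/4$.

**Example 6.3 (large controls).** Take $\mathbb A=\mathbb R$ and $\nu=\delta_1$, and let $(q_j)_{j\ge1}$ be dense in $\mathbb R$. Put $K=1+|A|\,k(q,A)$. Here $k$ is continuous with values in $[0,1]$, vanishes at each $(q_j,j)$, and equals $1$ outside the rectangles $|q-q_j|<2^{-j-2}$, $|A-j|<\frac12$. The projections of these rectangles on the $q$-axis have total length $1/2$, so $V\ge1/2$.

Any $J$ as in (3.2) satisfies $\partial_tJ+j\,\partial_qJ\le1$ at $(0,q_j)$. By density, $\partial_qJ(0,\cdot)\le0$. Thus $\psi(1)\le J(0,0)$, and $E=0$.

**Example 6.4 (increasing costs without H8).** The idea of a fast path along a power of $t$ comes from the example of Cannarsa and Cardaliaguet [6], whose general estimates are only Hölder. Choose smooth functions as follows:

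- $\theta$ is convex and non-decreasing, vanishes on $(-\infty,1]$, and satisfies $r-2\le\theta(r)\le r_+$;
- $\zeta$ is non-increasing, equals $1$ on $[0,\frac12]$, and vanishes on $[1,\infty)$;
- $k(t)=200+t/(1+t)$.

Define
$$H(t,q,p)=p^2-k(t)+\frac3q\,\zeta\Big(\frac{200t^2}{q^3}\Big)\,\theta(qp^2),$$
where the last term is zero for $q\le0$. That term vanishes whenever $qp^2\le1$, so $H$ is smooth. It is also uniformly convex in $p$, with $p^2\le H+k\le4p^2$ and $\partial_tH<0$.

Let $\mathbb A=\mathbb R$, let $K$ be the Legendre transform of $H$ in $p$, and let $\nu$ be uniform on $[1,2]$. Then **H0**–**H6** hold, and $\partial_tK>0$. Moreover:

- $K\ge A^2/16$ and $K(t,q,0)=k(t)$ everywhere;
- $K=A^2/4+k$ in the *slow region* $q^3\le200t^2$;
- $K\le A^2/16+6/q+k$ on the *fast curve* $q^3=400t^2$.

The fast curve has speed $\frac{40}3q^{-1/2}$. Apart from the term $k$, following it from $0$ to $Q$ costs at most $2(\frac56+\frac9{20})\sqrt Q<3\sqrt Q$.

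We claim that no Lipschitz trajectory from $0$ to a point $y\in[1,2]$ is optimal. Such a trajectory lies in the slow region for a short initial time.

- Suppose that it first leaves that region at $(T,Q)$. Apart from $k$, it has then paid at least $Q^2/(4T)=\frac14\sqrt{200Q}>3\sqrt Q$. It is cheaper to follow the fast curve to $Q$ and wait there until time $T$.
- Suppose that it never leaves. It then needs a time of at least $y^{3/2}/\sqrt{200}$, and costs more than $14\,y^{3/2}$. The fast curve costs less than $3\sqrt y+\frac{201}{20}y^{3/2}<14\,y^{3/2}$.

So no characteristic defined on $[0,\tau]$ is optimal.

Nor is $J_\psi$ Lipschitz for any dual maximizer $\psi$. To see this, note that $c(0,\cdot)$ is continuous, so $D=V$. Thus $\psi(y)-J_\psi(0,0)=c(0,y)$ for some $y\in[1,2]$. Since $K$ is continuous, convex and superlinear in $A$, and at least $200$, Tonelli's existence theorem gives an optimal trajectory $\gamma$ to $y$. Along it, domination holds with equality. If $J_\psi$ were $\Lambda$-Lipschitz, we would get $\dot\gamma^2/16\le\Lambda(1+|\dot\gamma|)$ almost everywhere. Then $\gamma$ would be Lipschitz, contrary to the claim.

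## 7. Connection with classical transport costs

Take $\mathbb A=S^{n-1}$, $f(q,A)=A$ and a continuous running cost $K=g'(t)\ge0$, with $g(0)=0$. Then $c(x,y)=g(|x-y|)$. Hypothesis $(*)$ holds if $g$ is concave or unbounded. So Theorem 3.4 covers the convex and concave examples of [13, Sections 6 and 7], including $g(t)=1-e^{-t}$.

For smooth Hamiltonians, Proposition 4.3 plays the part that the invertibility of $y\mapsto\nabla_xc(x,y)$ plays in the work of Gangbo and McCann [12]. The gradient of the potential selects the characteristic, and the equation $H=0$ selects the end point on it.
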